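# The Hidden Symmetry of Deep ResNets: Sharp Range and Phase Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network (ResNet) of depth $L$ with $M$ units per block is known to behave like a model of width $LM$. The units of a wide layer can be permuted freely. We ask whether the same holds for the $LM$ units of a ResNet, and we determine how far they can be moved. Consider two-layer perceptron blocks in embedding dimension $D$, with Gaussian initialization, residual scale $\alpha\sqrt D/(LM)$ for some $\alpha\ge1$, and vanishing sampling error. The critical range is $w_*=L/\alpha^2$ layers. For $w\ll w_*$, with high probability, *every* rearrangement that moves units by at most $w$ layers preserves the network's function, uniformly over bounded inputs and bounded training updates. The discrepancy is $O(w/w_*)$ plus the sampling error, and this order is attained. For $w\gg 1\vee w_*$, rearrangements of the *untrained* network approximate every continuous function. The maximal local update regime is therefore exactly the regime where all rearrangements of range $o(L)$ are symmetries. When whole layers are moved, the critical range at initialization becomes $LM/\alpha^2$. The constants in our bounds do not depend on $L$, $M$ or $D$.

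## 1 Introduction

In a randomly initialized ResNet, depth can substitute for width. Chizat [1] proved that training converges, as $L\to\infty$, to a *Neural Mean ODE*, with a sampling error that depends on $L$ and $M$ only through the effective width $LM$. He also classified the residual scales. The scale $\sqrt D/(LM)$ gives maximal local updates (MLU). Larger scales give a *lazy ODE* regime, which ends at $1/\sqrt{LM}$, where the sampling error stops vanishing.

Besides averaging, width has a second signature: the units of a layer can be permuted without changing the function. This symmetry underlies the description of wide networks by measures, as well as model merging by weight matching. In a ResNet it is exact only inside each block, so it is trivial when $M=1$. This paper is about what happens across blocks:

> *Does the hidden width of a ResNet come with a hidden permutation symmetry?*

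A rearrangement fixed in advance does not change the law of the initialization, so the known limit theorems apply to it. A symmetry, however, must hold for all rearrangements at once, including those chosen after looking at the weights. We show that such a symmetry exists, that it has a sharp range, and that it fails completely beyond this range.

### 1.1 Summary of contributions

Write the residual scale as $\alpha\sqrt D/(LM)$, so that the sampling error has order $\nu=\alpha\sqrt{D/(LM)}$. For rearrangements that move each unit by at most $w$ layers, we prove the following.

1. **Symmetry** (Theorem 1). With high probability, all of them change the last hidden state by
$$O\Big(\nu+\frac{\alpha^2w}{L}\Big),$$
whenever this quantity is small. The bound is uniform over bounded inputs and bounded training updates, and holds for all shapes $(L,M,D)$.
2. **Tightness** (Theorem 2). If $w\to\infty$ and $\nu\ll\alpha^2w/L=O(1)$, the largest change of the output at initialization has order exactly $\alpha^2w/L$.
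3. **Universality** (Theorem 3). If $w\gg1\vee L/\alpha^2$, the rearrangements of the untrained network approximate any continuous function uniformly.

Together, these results recover the boundary between the MLU and lazy ODE regimes from a criterion that involves no loss and no learning rate. The theorems also cover units that move in bundles. For whole layers, they reveal a second boundary, at $\alpha=\Theta(\sqrt M)$.

**Organization.** Section 2 presents the symmetry. Section 3 presents its breakdown and the phase diagram. Upper bounds are proved in Section 4 and lower bounds in Section 5. Standard tools are stated in Appendix A.

### 1.2 Related work

**Limits of deep ResNets.** The analysis of [1] has been extended to $D\to\infty$ [2], to unclipped training with nearly optimal shape constraints [3], and to sharper rates for the outputs [4]. These works rely on independent units, and so do not cover rearrangements that depend on the weights. Correlations across depth are known to change the limit [5, 6]. Here the weights are drawn independently, and only their positions are chosen.

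**Permutations in neural networks.** Permutations within layers are central to linear mode connectivity [7, 8], and [8] raises the possibility that thin models have further invariances. Experiments on reordering residual blocks go back to [9]; see [10, 11] for recent ones. That two adjacent layers commute to first order is a familiar observation, used for instance in [12, §3.3]. For products of matrix exponentials, most orders give nearly the same product [13]. We know of no earlier determination of the range below which *all* orders of a random ResNet agree.

**Training by permutation.** Permuting scalar weights inside a layer can train a network [14]. The closest result to Theorem 3 is [15], which proves universality of this method for shallow ReLU networks and functions of one variable. There, output weights are reassigned to other features. Our rearrangements keep every unit intact, so they would have no effect on a shallow network. Under the analogy between ResNets and SGD drawn in [1], they resemble data-ordering attacks [16].

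**Techniques.** Producing Lie brackets by oscillation is classical in control and rough path theory [17, 18]. Our dyadic arguments follow the pattern of Young integration and of [19]. Bounding the Lipschitz constant of a random layer through the VC dimension of half-spaces is an idea taken from [20].

## 2 The symmetry below the critical range

### 2.1 Rearranged ResNets

Let $N=LM$ and $\alpha\ge1$. The initial weights $\theta_0=(u_a,v_a)_{a\in[1:N]}$ are independent standard Gaussian vectors in $\mathbb R^D$. For weights $\theta=(\tilde u_a,\tilde v_a)_a$ and a set of units $S\subset[1:N]$, define the vector fields
$$X^\theta_S(h)=\frac\alpha N\sum_{a\in S}\tilde v_a\,\rho(\tilde u_a\cdot h),\qquad X_S=X_S^{\theta_0}.$$

Fix a divisor $m$ of $M$, and group the units into *bundles* of $m$ consecutive indices. The main cases are $m=1$ (single units) and $m=M$ (whole layers). A *rearrangement* is a map $\pi:[1:N]\to[1:L]$ that is constant on bundles and assigns $M$ units to each layer. Its forward pass is
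$$h^0_{\theta,\pi}(x)=x,\qquad h^\ell_{\theta,\pi}(x)=h^{\ell-1}_{\theta,\pi}(x)+X^\theta_{\pi^{-1}(\ell)}\big(h^{\ell-1}_{\theta,\pi}(x)\big).$$
The original network corresponds to $\pi_0(a)=\lceil a/M\rceil$. For $w\in[1:L]$, let $\Pi_w$ be the set of rearrangements of *range* at most $w$, meaning $\max_a|\pi(a)-\pi_0(a)|\le w$.

This is the model of [1, §4], whose hidden states and weights are $\sqrt D\,h$, $\sqrt D\,u$ and $\alpha\sqrt D\,v$. Our Euclidean norm $|\cdot|$ on hidden states is the RMS norm used there. The critical MLU scaling is $\alpha=\Theta(1)$. We set
$$w_*=\frac{Lm}{\alpha^2},\qquad \nu=\alpha\sqrt{\frac DN},\qquad \bar\nu=\nu+\nu^2\log(m\wedge D).$$
Thus $\bar\nu=\nu$ for single units.

To account for training, we allow all weights in
$$\mathcal T_R=\big\{\theta:\ |\tilde u_a-u_a|\vee|\tilde v_a-v_a|\le R/\alpha\ \text{ for all }a\big\}.$$
The scale $1/\alpha$ is that of the updates under the largest stable learning rates of [1, §4.2]. For example, $k$ steps of any algorithm whose per-unit updates are clipped to norm $\eta/\alpha$ stay in $\mathcal T_{k\eta}$, whatever the data.

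### 2.2 Symmetry theorem

**Assumption 1.** The activation $\rho$ is $C^2$, and $|\rho(0)|$, $\|\rho'\|_\infty$, $\|\rho''\|_\infty$ and $\int|\rho''|$ are at most $B$.

**Theorem 1 (Hidden symmetry).** *Under Assumption 1, for $R\ge0$ and $\delta\in(0,1)$ there are $c_1,c_2>0$, depending only on $B,R,\delta$, with the following property. If*
$$\epsilon:=\bar\nu+\frac w{w_*}+\mathbf 1_{R>0}\frac wL\le c_2,$$
*then with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathcal T_R}\ \max_{\pi\in\Pi_w}\ \sup_{|x|\le1}\big|h^L_{\theta,\pi}(x)-h^L_{\theta,\pi_0}(x)\big|\le c_1\epsilon .$$

Three points deserve mention.

- The event depends only on the initialization. The trained weights, the rearrangement and the input may all be chosen afterwards.
- For $m=1$, the term $w/L$ is dominated by $w/w_*$. We do not claim that it is optimal for larger $m$.
- The logarithm in $\bar\nu$ matters only when both $m$ and $D$ diverge. We do not know whether it is necessary.

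**Proof idea: commutators within windows.** Take $m=1$. A subset of the units in a window of $w$ layers can push the state by $\tau\approx\alpha w/L$, if it is chosen adversarially. Reordering the window preserves the sum of its fields, so the net effect has order $\tau^2$. Summing over $L/w$ windows gives $\alpha^2w/L$.

Two difficulties arise. First, adding up the norms of individual layers loses powers of the dimension, so we work with subset sums at all dyadic scales. Second, the errors depend on the weights of later layers, so martingale bounds do not directly control their propagation. Lemma 4.4 gives a substitute that is uniform over such errors.

## 3 Breakdown of the symmetry and phase diagram

### 3.1 Tightness and universality

We now consider the untrained network, with inputs embedded in the first $d$ coordinates.

**Assumption 2.** Assumption 1 holds, $\rho$ is not affine, and $\rho(t)>\rho(-t)$ for $t>0$. The input set $K$ is a nonempty compact subset of the unit ball of $\mathbb R^d$, contained in an affine hyperplane that avoids $0$. Finally, $D\ge d+2$.

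The activations tanh, softplus, GELU and SiLU qualify. The condition on $K$ amounts to appending a constant input coordinate, since the blocks have no intercepts.

Let $\mathbf e$ and $\mathbf e'$ be the basis vectors of index $d+1$ and $d+2$. The output is
$$f_\pi(x)=\mathbf e\cdot h^L_{\theta_0,\pi}(x).$$
In the next two theorems, $\rho$ and $K$ are fixed, and $(L,M,D,m,\alpha,w)$ varies along a sequence.

**Theorem 2 (Tightness).** *Under Assumption 2, suppose that $w\to\infty$, $\bar\nu=o(w/w_*)$ and $w=O(w_*)$. For every $\delta>0$ there is $c\ge1$ such that, eventually, with probability at least $1-\delta$,*
$$\frac1c\,\frac w{w_*}\le\max_{\pi\in\Pi_w}\sup_{K}|f_\pi-f_{\pi_0}|\le c\,\frac w{w_*}.$$

**Theorem 3 (Universality above the critical range).** *Under Assumption 2, suppose that $\nu=O(1)$, $\alpha=o(\sqrt N)$ and $w/(1\vee w_*)\to\infty$. Then for every continuous $f:K\to\mathbb R$,*
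$$\min_{\pi\in\Pi_w}\sup_K|f_\pi-f|\to0\quad\text{in probability.}$$

The first two conditions of Theorem 3 hold whenever $\nu\to0$. They also hold at the scale $1/\sqrt{LM}$ if $D\to\infty$. The required range can be very short. For instance, take $M=1$, fixed $D$ and $\alpha=\sqrt L/\omega$, where $\omega\to\infty$ arbitrarily slowly. Then moving each layer by at most $\omega^3$ positions suffices.

**Proof idea: write, read, erase.** Each bundle receives one of four colours, based on its own weights and on private randomness. Each window is then sorted by colour. On average, the first colour writes a function of the input on the spare coordinate $\mathbf e'$. The second reads this coordinate into the output, and the third erases it. The fourth performs the opposite of the second, but finds nothing left to read.

### 3.2 Phase diagram

Let $L\to\infty$ and $\bar\nu\to0$. For single units, Theorems 1 and 3 show that *all rearrangements of range $o(L)$ are asymptotic symmetries if and only if $\alpha=O(1)$*.

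Taking $w=L$ describes all rearrangements of the untrained network, since then $w/w_*=\alpha^2/m$. If also $M\to\infty$, we obtain the following diagram.

| Scale | Regime in [1] | Moving units | Moving layers |
|---|---|---|---|
| $\alpha=\Theta(1)$ | MLU | change of order 1 | no change |
| $1\ll\alpha\ll\sqrt M$ | lazy ODE | universal | no change |
| $\alpha=\Theta(\sqrt M)$ | lazy ODE | universal | change of order 1 |
| $\alpha\gg\sqrt M$ | lazy ODE | universal | universal |

The new boundary $\alpha=\sqrt M$ is the residual scale $L^{-1}\sqrt{D/M}$. For bounded $M$, it merges with the MLU boundary.

## 4 Proofs of the upper bounds

The letter $c$ stands for constants, not always the same, that depend only on $B$ and $R$ unless stated otherwise. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Let $\mathbb B_r$ be the centered ball of radius $r\in[1,\infty]$. For a vector field $F$, set
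$$[F]_r=|F(0)|+\mathrm{Lip}(F|_{\mathbb B_r}),$$
so that $|F(h)|\le[F]_r(1+|h|)$ on $\mathbb B_r$. Labels (A1)–(A6) refer to Appendix A.

### 4.1 Estimates for a fixed set of units

For a set $S$ of units, let $U$ and $V$ be the matrices with rows $u_a$ and $v_a$, $a\in S$. Given $\pi:S\to\mathbb Z$ and an $S\times S$ matrix $A$, let $A^\pi$ have entries $A_{aa'}\mathbf 1_{\pi(a')<\pi(a)}$. Define
$$\Gamma_S=|S|+\|U\|^2+\|V\|^2+\max_\pi\|(UV^\top)^\pi\|.$$

**Lemma 4.1.** *Let $S$ be deterministic, $n\ge|S|\vee D$ and $t\ge0$. With probability at least $1-ce^{-t^2}$,*
$$[X_S]_\infty\le c\frac\alpha N(\sqrt n+t)(\sqrt D+t),\qquad\Gamma_S\le c(n+t^2).$$

*Proof.* Each bound below holds with the stated probability. By (A1), $\|U\|\vee\|V\|\le c(\sqrt n+t)$ and $|X_S(0)|\le c\frac\alpha N\sqrt n(\sqrt D+t)$.

Since $\rho'(s)=\rho'(-\infty)+\int\mathbf 1_{s>s'}\rho''(s')\,ds'$, we have
$$\mathrm{Lip}(X_S)\le\frac{2B\alpha}N\sup_H\Big\|\sum_{a\in S:\,u_a\in H}v_au_a^\top\Big\|,$$
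where $H$ ranges over the sets $\{u:u\cdot h>s'\}$. This class has VC dimension $D+1$. Condition on $U$ and fix unit vectors $\xi,\xi'$. By (A3), the variable
$$\sup_H\Big|\sum_{u_a\in H}(v_a\cdot\xi')(u_a\cdot\xi)\Big|$$
has mean at most $c\sqrt D\|U\|$. It is also a $\|U\|$-Lipschitz function of $V$. Concentration and a union bound over $81^D$ pairs $(\xi,\xi')$, as in (A2), give $\mathrm{Lip}(X_S)\le c\frac\alpha N\|U\|(\sqrt D+t)$.

It remains to bound the last term of $\Gamma_S$. Up to a factor 2, we may take $\pi$ injective. Indeed, break the ties of $\pi$ to obtain $\pi'$. Then $A^\pi$ equals $A^{\pi'}$ minus a block-diagonal part of $A^{\pi'}$.

A strictly triangular matrix is a sum, over powers of two $s\le n$, of direct sums of submatrices with at most $s$ rows and columns. Given $U$, a fixed such submatrix of $UV^\top$ has expected norm at most $2\sqrt s\|U\|$, because the relevant rows of $U$ span at most $s$ dimensions. There are at most $(en/s)^{2s}$ such submatrices. Hence (A1) gives
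$$\mathbb E\Big[\max_\pi\|(UV^\top)^\pi\|\ \Big|\ U\Big]\le c\|U\|\sum_s\sqrt{s\log(en/s)}\le c\|U\|\sqrt n.$$
This maximum is $\|U\|$-Lipschitz in $V$, since $\|A^\pi\|\le\|A\|_F$. It is therefore at most $c\|U\|(\sqrt n+t)$. ∎

**Lemma 4.2.** *Let $\theta\in\mathcal T_R$ and $Y_S=X^\theta_S-X_S$.*

*(i) For all $h$, we have $|Y_S(h)|+\|DY_S(h)\|\le c(1+|h|)\Gamma_S/N$.*

*(ii) Suppose that $c\alpha\Gamma_S/N\le1$, and distribute the units of $S$ into layers in any way. These layers map $h$ to a point $h'$ with*
$$|h'-h-X^\theta_S(h)|\le c(\alpha\Gamma_S/N)^2(1+|h|).$$

*Proof.* Write $\tilde U=U+U'/\alpha$ and $\tilde V=V+V'/\alpha$. The rows of $U'$ and $V'$ have norm at most $R$. Hence $\|U'\|_F$, $\|V'\|_F$, $\|\tilde U\|$ and $\|\tilde V\|$ are at most $c\sqrt{\Gamma_S}$, and $|\rho(\tilde Uh)|\le c\sqrt{\Gamma_S}(1+|h|)$. Claim (i) follows from
$$NY_S(h)=V'^\top\rho(\tilde Uh)+\alpha V^\top\big(\rho(\tilde Uh)-\rho(Uh)\big),$$
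$$N\,DY_S(h)=V'^\top\tilde\Sigma\tilde U+V^\top\tilde\Sigma U'+\alpha V^\top(\tilde\Sigma-\Sigma)U,$$
where $\Sigma=\mathrm{diag}\,\rho'(Uh)$, $\tilde\Sigma=\mathrm{diag}\,\rho'(\tilde Uh)$ and $\alpha\|\tilde\Sigma-\Sigma\|\le BR|h|$.

For (ii), let $\pi$ be the assignment to layers and $P\in\mathbb R^S$ the vector of preactivations. Then
$$P=\tilde Uh+\frac\alpha N(\tilde U\tilde V^\top)^\pi\rho(P),\qquad h'=h+\frac\alpha N\tilde V^\top\rho(P).$$
Moreover,
$$\|(\tilde U\tilde V^\top)^\pi\|\le\|(UV^\top)^\pi\|+\|UV'^\top\|_F+\|U'\tilde V^\top\|_F\le c\Gamma_S.$$
Thus $|\rho(P)-\rho(\tilde Uh)|\le c(\alpha\Gamma_S/N)|\rho(P)|$. The smallness assumption gives $|\rho(P)|\le2|\rho(\tilde Uh)|$, and the claim follows. ∎

### 4.2 Uniform control of short segments

Set $\mu=\lceil D/M\rceil$, the number of layers needed to contain $D$ units.

**Proposition 4.3.** *Let $W$ be a deterministic union of bundles. Let $n=2^{j_0}\mu M$ for an integer $j_0\ge0$, and let $\bar n\ge|W|\vee n$. Let $r\in[2,\infty]$, with $r$ finite if $R>0$. There is a random variable $Q$ with*
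$$\|Q\|_{L^2}\le c_r\Big[(j_0+1)\nu^2\frac nN+\Big(\frac{\alpha^2}m+\mathbf 1_{R>0}\Big)\frac{n^2}{N^2}\log^2\frac{e\bar n}n\Big],\tag{1}$$
*where $c_r$ depends only on $B,R,r$, such that the following holds for all $\theta\in\mathcal T_R$ and all unions of bundles $S\subset W$ with $|S|\le n$.*

*(i) $[X^\theta_S]_r\le\sqrt Q$.*

*(ii) Suppose that $Q\le1/16$ and that $S$ is the content of consecutive layers of a rearrangement. If $2(1+|h|)\le r$, these layers map $h$ to a point $h'$ with*
$$|h'-h-X_S^\theta(h)|\le6Q(1+|h|),\qquad1+|h'|\le2(1+|h|).$$

*Proof.* **Step 1: subset sums at each scale.** For $j\in[0:j_0]$, put $n_j=2^j\mu M$ and $\Lambda_j=\log(e\bar n/n_j)$. Let $b_j$ be the maximum, over unions of bundles $S\subset W$ with $|S|\le n_j$, of
$$\sup_{\theta\in\mathcal T_R}[X_S^\theta]_r+c'\,\mathbf 1_{j=0,\,\mu>1}\frac{\alpha\Gamma_S}N,$$
where $c'$ is a large constant. Define $Q=\sum_j2^{j_0-j}b_j^2$. Claim (i) is then immediate.

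There are at most $\exp(n_j\Lambda_j/m)$ such sets. We apply Lemma 4.1 to all of them with $t^2=n_j\Lambda_j/m+s^2$, and integrate the resulting tail in $s$. Since $D\le n_j$,
$$(n_j+n_j\Lambda_j/m)(D+n_j\Lambda_j/m)\le n_jD+3n_j^2\Lambda_j^2/m.$$
Also, $n_0\le2D$ when $\mu>1$. Using Lemma 4.2(i) when $R>0$, we obtain
$$\|b_j^2\|_{L^2}\le\frac{c_r}{N^2}\Big[\alpha^2n_jD+\Big(\frac{\alpha^2}m+\mathbf 1_{R>0}\Big)n_j^2\Lambda_j^2\Big].$$
Summing over $j$ gives (1).

**Step 2: merging the scales.** Cut the layers in (ii) into $q\le2^{j_0}$ cells of at most $\mu$ consecutive layers. Let $F_k$ be the sum of the fields in cell $k$, and let $x_0=h,x_1,\dots,x_q=h'$ be the successive states. Set $\Xi=2(1+|h|)$. By induction on $q$, we may assume that $1+|x_k|\le\Xi$ for $k<q$.

For an interval $I\subset[1:q]$, let
$$\Delta_I=x_{\max I}-x_{\min I-1}-\sum_{k\in I}F_k(x_{\min I-1}).$$
For a single cell, $|\Delta_I|\le b_0^2\Xi$. This is trivial if $\mu=1$, and follows from Lemma 4.2(ii) and $b_0\le1/4$ otherwise. If $I$ is the union of consecutive intervals $I',I''$ of length at most $2^j$, then
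$$|\Delta_I|\le|\Delta_{I'}|+|\Delta_{I''}|+b_j\big(b_j\Xi+|\Delta_{I'}|\big).$$

Let $E_j$ be the sum of $|\Delta_I|$ over the traces on $[1:q]$ of the dyadic intervals of length $2^j$. Then
$$E_0\le Q\Xi,\qquad E_{j+1}\le(1+b_j)E_j+2^{j_0-j-1}b_j^2\Xi.$$
By Cauchy–Schwarz, $\sum_jb_j\le\sqrt{2Q}<\log2$. Hence $E_{j_0}\le3Q\Xi$, which is the first bound of (ii). The second follows from $\sqrt Q+6Q\le1$, and it closes the induction. ∎

### 4.3 Stochastic approximation with anticipating errors

In the next lemma, the perturbations $p_i$ may depend on all the weights.

**Lemma 4.4.** *Let $I_1,\dots,I_J$ be disjoint deterministic sets of units, with $|I_i|\vee D\le2N/J$. For $P\ge1$ and $\delta\in(0,1)$, there is $c=c(B,P,\delta)$ such that, if $c\nu\le1$, the following holds with probability at least $1-\delta$. For every $k\le J$, every sequence with*
$$|z_0|\le1,\qquad z_i=z_{i-1}+X_{I_i}(z_{i-1})+p_i,\qquad\sum_{i\le k}\frac{|p_i|}{1+|z_{i-1}|}\le P$$
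*satisfies $\big|\sum_{i\le k}X_{I_i}(z_{i-1})\big|\le c\nu$ and $1+|z_k|\le3e^P$.*

*Proof.* **Step 1: regularity of the unperturbed flows.** For an interval $A\subset[1:J]$, let $\mathrm{id}+\Psi_A$ be the composition, in order, of the maps $\mathrm{id}+X_{I_i}$, $i\in A$. Let $p=16D$, and follow two deterministic points $x,x'$ through these maps. Call their positions $x_i,x_i'$.

Condition on the past and on the matrix $U_i$ of input weights of $I_i$. The increment of $x_i-x_i'$ is then $\mathcal N(0,\sigma_i^2\mathrm{Id})$, with $\sigma_i\le\frac{B\alpha}N|U_i(x_{i-1}-x'_{i-1})|$. Since $p\le32N/J$,
$$\|\sigma_i\|_{L^p}^2\le\frac{c\alpha^2}{NJ}\|x_{i-1}-x'_{i-1}\|_{L^p}^2.$$
By (A2), any random vector $\zeta$ satisfies $\|\zeta\|_{L^p}\le2\cdot5^{D/p}\sup_{|\xi|=1}\|\xi\cdot\zeta\|_{L^p}$. Combining this with the Gaussian part of (A4) gives
$$\|\Psi_A(x)-\Psi_A(x')\|_{L^p}^2\le\frac{c\nu^2}J\sum_{i\in A}\|x_{i-1}-x'_{i-1}\|_{L^p}^2.$$
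The same holds for the initial segments of $A$. By Grönwall's lemma, the left side is therefore at most $c\nu^2(|A|/J)|x-x'|^2$. The same argument with one point gives $\|\Psi_A(0)\|_{L^p}^2\le c\nu^2|A|/J$.

Put $P'=3Pe^P$ and $r'=3e^P+P'+1$. Let $H_A$ be the sum of the supremum norm and the $3/4$-Hölder seminorm of $\Psi_A$ on $\mathbb B_{r'}$. Lemma A.1 gives $\|H_A\|_{L^4}\le c\nu\sqrt{|A|/J}$. For $2^j\le J$, set
$$\eta_j=\Big(\sum_{A\text{ dyadic},\,|A|=2^j}H_A^4\Big)^{1/4},\qquad\eta=\sum_j\eta_j.$$
Then $\mathbb E\eta_j\le c\nu(2^j/J)^{1/4}$, so $\eta\le c\nu$ with probability at least $1-\delta$. We work on this event. As $\nu$ is small, $\eta(P'+1)^{3/4}\le1$.

**Step 2: deterministic comparison.** We argue by induction on $k$. Thus $1+|z_i|\le3e^P$ for $i<k$, and $\sum_{i\le k}|p_i|\le P'$. For a dyadic interval $A\subset[1:k]$, define
$$\Delta_A=\sum_{i\in A}X_{I_i}(z_{i-1})-\Psi_A(z_{\min A-1}),\qquad p_A=\sum_{i\in A}p_i.$$
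For singletons, $\Delta_A=0$. If $A$ has halves $A',A''$ and $z=z_{\max A'}$, then
$$\Delta_A-\Delta_{A'}-\Delta_{A''}=\Psi_{A''}(z)-\Psi_{A''}(z-p_{A'}-\Delta_{A'}).\tag{2}$$

Let $T_j$ be the sum of the norms of (2) over dyadic $A\subset[1:k]$ with $2\le|A|\le2^j$. It bounds $\sum|\Delta_A|$ over any disjoint family of dyadic intervals of length at most $2^j$ in $[1:k]$. As long as $T_j\le1$, both points in (2) lie in $\mathbb B_{r'}$ for $|A|=2^{j+1}$, and Hölder's inequality gives
$$T_{j+1}\le T_j+\eta_j(P'+T_j)^{3/4}.$$
Since $T_0=0$, it follows that $T_j\le\eta(P'+1)^{3/4}\le1$ for all $j$.

The interval $[1:k]$ is a disjoint union of dyadic intervals of distinct lengths. Therefore
$$\Big|\sum_{i\le k}X_{I_i}(z_{i-1})\Big|\le\eta+\eta(P'+1)^{3/4}\le c\nu\le1.$$
We now have $1+|z_{k'}|\le3+\sum_{i\le k'}|p_i|$ for all $k'\le k$. Grönwall's lemma gives $1+|z_k|\le3e^P$. ∎

### 4.4 Proof of Theorem 1

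Constants may now depend on $\delta$. We may assume $\nu\le1$, so that $D\le N$ and $\mu\le L$.

**Step 1: windows.** Put $w'=w\vee\mu$. Cut the layers into $J=\lfloor L/w'\rfloor$ consecutive windows with lengths in $[w',2w')$. Let $I_i$ be the set of units originally in window $i$, with $I_0=I_{J+1}=\emptyset$.

By Lemmas 4.1 and 4.2(i), there are variables $y_i$ with $\mathbb Ey_i\le c/J$ such that, for all $\theta\in\mathcal T_R$,
$$|Y_{I_i}(h)|+\|DY_{I_i}(h)\|\le y_i(1+|h|).$$
Choose $P=P(B,R,\delta)$ so that $\sum_iy_i\le P-1$ with probability at least $1-\delta/3$. Set $r=12e^P$.

Let $Q_i$ be given by Proposition 4.3 for $W=I_{i-1}\cup I_i\cup I_{i+1}$, $n\in[2w'M,4w'M)$ and $\bar n=6w'M$. Then
$$J\|Q_i\|_{L^2}\le c\Big[\nu^2\log\frac{2w'}\mu+\frac{w'}{w_*}+\mathbf 1_{R>0}\frac{w'}L\Big]\le c\epsilon.\tag{3}$$
For the last inequality, note first that $\mu/L$ and $\mu/w_*$ are at most $2\nu^2$ if $\mu>1$. Second, with $s=m\wedge D$,
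$$\nu^2\log\frac{2w'}\mu\le\nu^2\log(2s)+\frac{\nu^2w'}{\mu s}\le\nu^2\log(2s)+\frac{w'}{w_*}.$$

If $c_2$ is small, then with probability at least $1-\delta$ we have $\sum_iy_i\le P-1$, $\sum_iQ_i\le c\epsilon\le1/28$, and the conclusion of Lemma 4.4. On this event, fix any $\theta\in\mathcal T_R$, $\pi\in\Pi_w$ and $|x|\le1$.

**Step 2: units that cross a boundary.** Let $S_i$ be the set of units that $\pi$ places in window $i$. Let $g_i$ be the state of the rearranged network after this window, with $g_0=x$. Define
$$C_i=\sum_{i'\le i}\big(X^\theta_{S_{i'}}-X^\theta_{I_{i'}}\big),\qquad z_i=g_i-C_i(g_i).$$
Since $C_0=C_J=0$, we have $z_0=x$ and $z_J=h^L_{\theta,\pi}(x)$.

Only units that cross the boundary between windows $i$ and $i+1$ contribute to $C_i$. So $C_i$ is the field of a union of bundles in $I_{i+1}$, minus that of a union of bundles in $I_i$. Likewise, $S_i\subset I_{i-1}\cup I_i\cup I_{i+1}$. Proposition 4.3(i) gives $[C_{i-1}]_r\vee[C_i]_r\le2\sqrt{Q_i}\le1/2$.

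We prove by induction that $g_i\in\mathbb B_r$, that $1+|z_i|\le3e^P$, and that
$$z_i=z_{i-1}+X^\theta_{I_i}(z_{i-1})+\Delta_i,\qquad|\Delta_i|\le28Q_i(1+|z_{i-1}|).\tag{4}$$
The bound on $C_{i-1}$ gives $\Xi:=1+|g_{i-1}|\le2(1+|z_{i-1}|)\le r/2$. By Proposition 4.3(ii), $g_i\in\mathbb B_r$ and
$$g_i=g_{i-1}+X^\theta_{S_i}(g_{i-1})+\Delta_i',\qquad|\Delta_i'|\le6Q_i\Xi.$$
In particular, $|g_i-g_{i-1}|\le3\sqrt{Q_i}\,\Xi$. Since $X^\theta_{S_i}=X^\theta_{I_i}+C_i-C_{i-1}$,
$$\Delta_i=\Delta_i'+\big[C_i(g_{i-1})-C_i(g_i)\big]+\big[X^\theta_{I_i}(g_{i-1})-X^\theta_{I_i}(z_{i-1})\big].$$
Its norm is at most $(6+6+2)Q_i\Xi$, which proves (4). Lemma 4.4, applied with $p_i=Y_{I_i}(z_{i-1})+\Delta_i$, then gives $1+|z_i|\le3e^P$.

**Step 3: conclusion.** Define $\bar z_0=x$ and $\bar z_i=\bar z_{i-1}+Y_{I_i}(\bar z_{i-1})$. This sequence stays in $\mathbb B_r$ and does not depend on $\pi$. By (4) and Lemma 4.4,
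$$|z_k-\bar z_k|\le c\nu+c\sum_iQ_i+(1+r)\sum_{i\le k}y_i|z_{i-1}-\bar z_{i-1}|.$$
Grönwall's lemma yields $|h^L_{\theta,\pi}(x)-\bar z_J|\le c\epsilon$. Applying this to both $\pi$ and $\pi_0$ proves the theorem. ∎

### 4.5 Upper bound in Theorem 2

It suffices to argue along subsequences. If $w/w_*\to0$, Theorem 1 applies with $R=0$. If $w/w_*$ is bounded below, we must show that $\max_{\pi\in\Pi_w}\sup_{|x|\le1}|h^L_{\theta_0,\pi}(x)|$ is bounded in probability. We keep the notation above, with $R=0$ and $r=\infty$.

Suppose first that $J\to\infty$. By (3), $\sum_iQ_i$ is bounded in probability, and $\mathbb P(\max_iQ_i>1/16)\le c\epsilon^2/J\to0$. Hence (4) holds with probability tending to one. Since $\nu\to0$, Lemma 4.4 with a large constant $P$ bounds $z_J$.

Suppose next that $J$ is bounded. Then $L=O(w')$, and the second inequality in (3) shows that $\alpha^2/m=L/w_*$ and $\nu^2\log(2L/\mu)$ are bounded. Fix a small $s>0$. Apply Proposition 4.3 with $W=[1:N]$, $\bar n=N$ and $n/N\in(s/2,s]$, which is eventually possible because $\mu/L\to0$. This gives $\|Q\|_{L^2}=O(s+s^2\log^2(e/s))$. For small $s$, we thus have $Q\le1/16$ with probability at least $1-\delta$. Every rearrangement then splits into at most $2/s+1$ segments, and $1+|h|$ at most doubles on each. ∎

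## 5 Proofs of the lower bounds

### 5.1 The sorting procedure

Let $Z$ be a standard normal variable and $\kappa=\mathbb E|Z|$. Given a measurable $\psi:\mathbb R^D\to[-1,1]$, define, for $u\sim\mathcal N(0,\mathrm{Id})$,
$$g(h)=\mathbb E[\psi(u)\rho(u\cdot h)],\qquad F(h)=g(h)\,\mathbf e',\qquad G(h)=\mathbb E[\mathrm{sign}(u\cdot\mathbf e')\rho(u\cdot h)]\,\mathbf e.$$
The first two derivatives of $F$ and $G$ are bounded by $B$ in operator norm.

Fix $\vartheta\in(0,1]$ and positive integers $w_0\le w$ and $J\le L/w_0$. Each bundle $S$ in the first $Jw_0$ layers is coloured independently, as follows.

1. A fair coin selects type $F$, with $(\varphi,\xi)=(\psi,\mathbf e')$, or type $G$, with $(\varphi,\xi)=(u\mapsto\mathrm{sign}(u\cdot\mathbf e'),\mathbf e)$.
2. Given the weights and the coin, independent signs $\chi_a\in\{\pm1\}$, $a\in S$, are drawn with means $\vartheta\varphi(u_a)$.
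3. The colour is the type together with the sign of $T=m^{-1/2}\sum_{a\in S}\chi_a\,v_a\cdot\xi$.

Within each of the first $J$ windows of $w_0$ layers, we sort the bundles in the order $+F,+G,-F,-G$, keeping the original order inside each colour. The remaining layers are left in place. The result belongs to $\Pi_w$.

**Lemma 5.1.** *The colours are independent and uniform. Given the colours, the bundles are independent, and the law of each is at most 4 times its original law. The conditional mean of $X_S$ is $\pm\beta F$ or $\pm\beta G$ according to the colour, where $\beta=\kappa\vartheta\alpha\sqrt m/N$.*

*Proof.* Given the coin and $(u_a,\chi_a)_a$, the variable $T$ is standard normal. This gives uniformity, and hence the bound on the laws. Independence holds by construction.

Under the same conditioning, $v_a\,\mathrm{sign}(T)$ has mean $\kappa\chi_a\xi/\sqrt m$. Therefore, given the coin,
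$$\mathbb E[\mathrm{sign}(T)X_S(h)]=\beta\,\mathbb E[\varphi(u)\rho(u\cdot h)]\,\xi.$$
Since $\mathbb EX_S=0$, conditioning on $\pm T>0$ gives plus or minus this field. ∎

We will use the parameters
$$\tau=\frac{\beta w_0M}{4m},\qquad\lambda=J\tau^2=\Big(\frac{\kappa\vartheta}4\Big)^2\frac{Jw_0}L\,\frac{w_0}{w_*},\qquad\sigma=\nu\sqrt{\frac{w_0}L},\qquad\varsigma=\sigma\sqrt J.\tag{5}$$

The sorted layers will follow the flow of $\lambda[F,G]$, where $[F,G]=DG\,F-DF\,G$. On the hyperplane $h\cdot\mathbf e'=0$, the variables $u\cdot h$ and $u\cdot\mathbf e'$ are independent. There, $G(h)=0$ and $DG(h)\mathbf e'=\kappa\gamma(|h|)\mathbf e$, where
$$\gamma(s)=\mathbb E\rho'(sZ)=s^{-1}\mathbb E[Z\rho(sZ)]>0\quad\text{for }s>0.$$
So the flow started at $x\in K$ is $x+t(s)\mathbf e$, with
$$t'=\lambda\kappa\,\gamma(|x+t\mathbf e|)\,g(x+t\mathbf e),\qquad t(0)=0.\tag{6}$$

### 5.2 Averaging over the windows

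Fix $r\ge1$. Multiply the field of every sorted layer by a smooth function of $|h|$ that equals 1 on $\mathbb B_r$ and vanishes outside $\mathbb B_{r+1}$. Let $\hat h^\ell(x)$ be the resulting states. They agree with the true states as long as they stay in $\mathbb B_r$.

In this subsection, $F$ and $G$ include the cutoff. They are then bounded, together with their first two derivatives, uniformly in $D$. Let $y(s,x)$ be the flow of $\lambda[F,G]$.

**Proposition 5.2.** *Let $p\ge2$, $\lambda\le\lambda_0$, $\nu\le\nu_0$ and $\tau\le1$. There is $c=c(B,p,r,\lambda_0,\nu_0)$ such that, for $x,x'\in\mathbb B_1$,*
$$\big\|\hat h^{Jw_0}(x)-y(1,x)\big\|_{L^p}\le c(\varsigma+\lambda\tau+\lambda/w_0),\tag{7}$$
$$\Big\|\max_{\ell\le Jw_0}\big|\hat h^\ell(x)-y\big(\tfrac\ell{Jw_0},x\big)\big|\Big\|_{L^p}\le c(\varsigma+\tau+1/w_0),\tag{8}$$
$$\Big\|\max_{\ell\le Jw_0}|\hat h^\ell(x)-\hat h^\ell(x')|\Big\|_{L^p}\le c|x-x'|.\tag{9}$$

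*Proof.* **Step 1: one window.** Condition on the state $h_0$ at the entrance of a window. By Lemma 5.1, the states inside the window satisfy
$$h_k=h_{k-1}+\beta_kF(h_{k-1})+\beta_k'G(h_{k-1})+\zeta_k(h_{k-1}),\qquad k\in[1:w_0].$$
The coefficients depend only on the colours, and $|\beta_k|+|\beta_k'|\le4\tau/w_0$. Given the colours, the fields $\zeta_k$ are independent and centered.

Under the original law, a bundle field is Gaussian given its input weights. Hence
$$\|X_S(h)\|_{L^p}\le c\tfrac\alpha N\sqrt{mD}\,(1+|h|),\qquad\|X_S(h)-X_S(h')\|_{L^p}\le c\tfrac\alpha N\sqrt{mD}\,|h-h'|.$$
We apply Lemma 5.1 and (A4) to the $M/m$ bundles of a layer, and include the cutoff. Conditionally on the colours,
$$\|\zeta_k(h)\|_{L^p}\le\frac{c\nu}{\sqrt L},\qquad\|\zeta_k(h)-\zeta_k(h')\|_{L^p}\le\frac{c\nu}{\sqrt L}|h-h'|.\tag{10}$$
The same bounds hold in $L^{2p}$. By (A4), $\zeta^*=\max_k|\sum_{j\le k}\zeta_j(h_{j-1})|$ satisfies $\|\zeta^*\|_{L^{2p}}\le c\sigma$.

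Let $(\omega_k,\omega_k')=\sum_{j\le k}(\beta_j,\beta_j')$. We have $|h_k-h_0|\le c\tau+\zeta^*$, and therefore
$$\big|h_k-h_0-\omega_kF(h_0)-\omega_k'G(h_0)\big|\le c(\tau^2+\zeta^*).$$
Substituting this into the recursion and expanding at $h_0$ gives
$$h_{w_0}-h_0=\mathcal M+\sum_k(\beta_kDF+\beta_k'DG)(\omega_{k-1}F+\omega'_{k-1}G)+O(\tau^3+\tau\zeta^*),$$
where $F$, $G$ and their derivatives are evaluated at $h_0$, and
$$\mathcal M=\omega_{w_0}F+\omega'_{w_0}G+\sum_k\zeta_k(h_{k-1}).$$

Let $s_1,\dots,s_4$ be $\beta$ times the four colour counts. They have mean $\tau$ and sum $4\tau$, and $\|s_i-\tau\|_{L^p}\le c\beta\sqrt{w_0M/m}\le c\sigma$. Since $\omega_{w_0}=s_1-s_3$ and $\omega'_{w_0}=s_2-s_4$, the term $\mathcal M$ is centered and $\|\mathcal M\|_{L^p}\le c\sigma$.

The points $(\omega_k,\omega_k')$ lie on the path that moves right, up, left and down by $s_1,\dots,s_4$, at arc-length spacing $4\tau/w_0$. Up to an error of $16\tau^2/w_0$, the four coefficients of the second-order term are thus
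$$\int\omega\,d\omega'=s_1s_2-(s_1-s_3)s_4,\qquad\int\omega'\,d\omega=-s_2s_3,$$
$$\int\omega\,d\omega=\tfrac12(s_1-s_3)^2,\qquad\int\omega'\,d\omega'=\tfrac12(s_2-s_4)^2.$$
These equal $\tau^2,-\tau^2,0,0$ up to $c\tau\sigma$ in $L^p$. We conclude that
$$h_{w_0}=h_0+\tau^2[F,G](h_0)+\mathcal M+\mathcal E,\qquad\|\mathcal E\|_{L^p}\le c(\tau^3+\tau\sigma+\tau^2/w_0).$$

**Step 2: summing the windows.** This is a perturbed Euler scheme of step $1/J$ for the bounded Lipschitz field $\lambda[F,G]$, with local truncation error $O(\tau^4)$. By (A4), the terms $\mathcal M$ contribute at most $c\varsigma$. The other errors contribute at most $c(\lambda\tau+\sqrt\lambda\,\varsigma+\lambda/w_0)$. Grönwall's lemma gives (7), with a maximum over all window ends.

Inside window $i$, the state moves by at most $c\tau+\zeta_i^*$, and $y$ moves by at most $c\tau^2$. Since $\|\max_i\zeta_i^*\|_{L^p}\le cJ^{1/p}\sigma\le c\varsigma$, we obtain (8).

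**Step 3: two inputs.** Condition on two entrance states $h_0,h_0'$, and put $\Delta_k=h_k-h_k'$. Then
$$\Delta_k-\Delta_{k-1}=(\beta_k\bar F_k+\beta_k'\bar G_k)\Delta_{k-1}+\zeta_k(h_{k-1})-\zeta_k(h'_{k-1}),$$
where $\bar F_k,\bar G_k$ are the averages of $DF,DG$ over the segment $[h'_{k-1},h_{k-1}]$. By (10), (A4) and Grönwall's lemma,
$$\big\|\max_k|\Delta_k-\Delta_0|\big\|_{L^{2p}}\le c(\tau+\sigma)|\Delta_0|.\tag{11}$$
By Step 1, $\max_k(\|\bar F_k-\bar F_1\|+\|\bar G_k-\bar G_1\|)$ has $L^{2p}$ norm at most $c(\tau+\sigma)$. Replacing $(\bar F_k,\bar G_k,\Delta_{k-1})$ by $(\bar F_1,\bar G_1,\Delta_0)$ in the drift, we get
$$\Delta_{w_0}=\Delta_0+\mathcal M'+\mathcal E',$$
where $\mathcal M'$ is centered, $\|\mathcal M'\|_{L^p}\le c\sigma|\Delta_0|$ and $\|\mathcal E'\|_{L^p}\le c\tau(\tau+\sigma)|\Delta_0|$.

Since $\tau+\sigma\le cJ^{-1/2}$, (A4) and Grönwall's lemma give (9) at the window ends. By (11), the interior layers add at most $cJ^{1/p}(\tau+\sigma)|x-x'|\le c|x-x'|$. ∎

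**Lemma 5.3.** *In the setting of Proposition 5.2, feed $\hat h^{Jw_0}(x)$ to the unsorted layers, and let $\mathcal R(x)$ be the change that they produce in the coordinate $\mathbf e$. Then $\mathbb E\sup_K|\mathcal R|\le c\alpha/\sqrt N$, where $c$ also depends on $d$. The same bound holds for $\mathbb E\sup_K|f_{\pi_0}|$.*

*Proof.* Take $p=2d+2$. The unsorted layers are centered, and independent of each other and of the sorted ones. The field $X$ of each satisfies
$$\|X(h)\|_{L^p}\le\frac{c\nu}{\sqrt L}(1+|h|),\qquad\|X(h)-X(h')\|_{L^p}\le\frac{c\nu}{\sqrt L}|h-h'|.$$
By (7), (9), (A4) and Grönwall's lemma, all later states have $L^p$ norm at most $c$ and increments at most $c|x-x'|$ in $L^p$.

The scalar field $\mathbf e\cdot X$ satisfies the same two bounds with $\nu$ replaced by $\alpha/\sqrt N$. By (A4), $\|\mathcal R(x)\|_{L^p}\le c\alpha/\sqrt N$ and $\|\mathcal R(x)-\mathcal R(x')\|_{L^p}\le c\alpha|x-x'|/\sqrt N$. Now apply (A5). For $f_{\pi_0}$, start the same argument from $x$ at layer 0. ∎

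### 5.3 Proof of Theorem 3

**Step 1: choice of $\psi$ and $\lambda$.** Fix $\eta\in(0,1)$, and let
$$K'=\{x+t\mathbf e:\ x\in K,\ |t|\le\|f\|_\infty+1\}\subset\mathbb R^{d+1}.$$
This set lies in an affine hyperplane that avoids $0$. Every affine function on that hyperplane is the restriction of a linear form. Moreover, $\rho$ is Lipschitz and not affine, so it is not a polynomial. By (A6), finite sums $\sum_jc_j\rho(\bar u_j\cdot h)$ are dense in $C(K')$.

Replace each $\bar u_j$ by the standard Gaussian law on $\mathbb R^{d+1}$ conditioned on a small ball around $\bar u_j$. It follows that the functions $\mathbb E[\tilde\psi(u)\rho(u\cdot h)]$ are dense in $C(K')$, where $\tilde\psi$ is bounded and depends only on the first $d+1$ coordinates. Write $\tilde\psi=\lambda\psi$ with $\lambda>0$ and $|\psi|\le1$. Since $\gamma$ is continuous and positive, we can choose $\lambda$ and $\psi$, independently of $D$, such that
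$$\big|\lambda\kappa\,\gamma(|x+t\mathbf e|)\,g(x+t\mathbf e)-f(x)\big|\le\eta\quad\text{on }K'.$$
The solution of (6) then satisfies $|t(s)-sf(x)|\le\eta$ on $[0,1]$. With $r=\|f\|_\infty+3$, it stays in $\mathbb B_{r-1}$, where the cutoff is inactive.

**Step 2: choice of the windows.** Let $\Omega=w/(1\vee w_*)$, which tends to infinity, and set
$$w_0=\lceil\Omega^{1/2}(1\vee w_*)\rceil,\qquad J=\lceil\Omega^{-1/4}L/w_0\rceil.$$
Since $L/w_0\ge w/w_0\ge\Omega^{1/2}/2$, we have $w_0\le w$ eventually, $w_0\to\infty$, $J\to\infty$ and $Jw_0/L\to0$. Moreover, $(Jw_0/L)(w_0/w_*)\ge\Omega^{1/4}$. So there is eventually a $\vartheta\in(0,1]$ for which (5) gives the chosen $\lambda$. Then $\tau=\sqrt{\lambda/J}\to0$ and $\varsigma\to0$.

**Step 3: conclusion.** By (8), $\max_\ell|\hat h^\ell(x)-y(\ell/(Jw_0),x)|$ tends to zero in probability for each $x\in K$. By (9) and (A5), the map $x\mapsto(\hat h^\ell(x))_\ell$ has a $1/2$-Hölder seminorm that is bounded in probability. The flow $y$ is uniformly Lipschitz in $x$. Using a finite net of $K$, the convergence is therefore uniform on $K$.

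In particular, with probability tending to one, the cutoff is inactive for all $x\in K$. Lemma 5.3 then gives $\sup_K|f_\pi-f|\le2\eta$ with probability tending to one, where $\pi$ is the sorted rearrangement. As $\eta$ is arbitrary, the theorem follows. ∎

### 5.4 Lower bound in Theorem 2

Fix $x\in K$ and take $\psi(u)=\mathrm{sign}(u\cdot x)$. Then $g(x)=\mathbb E[\mathrm{sign}(Z)\rho(|x|Z)]>0$. The right side of (6) is thus $\lambda$ times a fixed locally Lipschitz function of $t$, which has at most linear growth and is positive at $0$. So there are $c_0>0$ and $r$ such that, for all $\lambda\le1$, the flow stays in $\mathbb B_{r-1}$ and $t(1)\ge c_0\lambda$.

Take $\vartheta=1$, $w_0=\lfloor sw\rfloor$ and $J=\lfloor L/w_0\rfloor$, for a small constant $s>0$. By (5), $\lambda$ is eventually comparable to $sw/w_*$, up to absolute constants. For small $s$, we therefore have $\lambda\le1$ and $\tau^2\le1/J\le2s$. Furthermore, $\varsigma$ and $\alpha/\sqrt N$ are at most $\nu=o(\lambda)$, and $w_0\to\infty$.

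By (8), the cutoff is inactive with probability at least $1-c\sqrt s-o(1)$, where $c$ does not depend on $s$. By (7), Lemma 5.3 and Markov's inequality,
$$\mathbb P\big(f_\pi(x)-f_{\pi_0}(x)\ge c_0\lambda/2\big)\ge1-c\sqrt s-o(1).$$
It remains to choose $s$ small in terms of $\delta$. ∎

## A Appendix: standard tools

**(A1) Gaussian concentration [21].** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\Lambda t$ with probability at most $e^{-t^2/2}$. The expected maximum of $q$ such functions exceeds their largest mean by at most $\Lambda\sqrt{2\log q}$. A standard Gaussian $n\times D$ matrix has expected operator norm at most $\sqrt n+\sqrt D$.

**(A2) Nets [21, §4.2 and §4.4].** The unit ball and the unit sphere of $\mathbb R^D$ have $s$-nets of size at most $(1+2/s)^D$. Up to a factor 2, the norm of a vector can be computed on a $1/2$-net of the sphere, and the norm of a bilinear form on a pair of $1/4$-nets.

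**(A3) VC classes.** Let $\mathcal H$ be a class of sets of VC dimension $v\ge1$. For fixed points $u_a$, a fixed vector $t=(t_a)_a$ and independent standard normal variables $Z_a$,
$$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{u_a\in H}t_aZ_a\Big|\le c\sqrt v\,|t|.$$
This is Dudley's inequality combined with the VC covering bound [21, Theorems 8.1.3 and 8.3.18], applied to the probability measure with weights $t_a^2/|t|^2$.

**(A4) Martingales.** Let $p\ge2$. Martingale differences $\Delta_i$ in a Hilbert space satisfy
$$\Big\|\max_k\Big|\sum_{i\le k}\Delta_i\Big|\Big\|_{L^p}^2\le c_p\sum_i\|\Delta_i\|_{L^p}^2,$$
where $c_p$ depends only on $p$ [22]. If the $\Delta_i$ are real and conditionally $\mathcal N(0,\sigma_i^2)$ with predictable $\sigma_i$, then
$$\Big\|\sum_i\Delta_i\Big\|_{L^p}^2\le4p\sum_i\|\sigma_i\|_{L^p}^2.$$
This follows by writing the sum as a Brownian integral, for which the Burkholder–Davis–Gundy inequality holds with constant $2\sqrt p$ [23].

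**(A5) Kolmogorov's criterion.** Let $\Psi$ be a continuous Banach-valued process on the unit ball of $\mathbb R^d$. If $\|\Psi(x)-\Psi(x')\|_{L^p}\le\Lambda|x-x'|$ for some $p>2d$, then its $1/2$-Hölder seminorm has mean at most $c(d,p)\Lambda$.

**(A6) Density of ridge functions [24].** If $\rho$ is continuous and not a polynomial, the functions $x\mapsto\rho(u\cdot x+b)$ span a dense subspace of $C(K')$ for every compact $K'\subset\mathbb R^d$.

We also used a version of Kolmogorov's criterion whose constant does not depend on the dimension.

**Lemma A.1.** *Let $1\le r<\infty$ and $p=16D$. Let $\Psi$ be a continuous random vector field on $\mathbb B_r\subset\mathbb R^D$ with $\|\Psi(x)-\Psi(x')\|_{L^p}\le\Lambda|x-x'|$. Then its $3/4$-Hölder seminorm has $L^p$ norm at most $cr^{1/4}\Lambda$, for an absolute constant $c$.*

*Proof.* For $j\ge0$, let $\mathcal N_j$ be an $r2^{-j}$-net of $\mathbb B_r$ with at most $(3\cdot2^j)^D$ points. Let $O_j$ be the maximum of $|\Psi(x)-\Psi(x')|$ over $x\in\mathcal N_j$ and $x'\in\mathcal N_j\cup\mathcal N_{j+1}$ with $|x-x'|\le4r2^{-j}$. There are at most $2(6\cdot2^j)^{2D}$ such pairs, so $\|O_j\|_{L^p}\le cr\Lambda2^{-7j/8}$.

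If $r2^{-j}<|x-x'|\le r2^{1-j}$, chaining through the nearest net points gives $|\Psi(x)-\Psi(x')|\le3\sum_{j'\ge j}O_{j'}$. The seminorm is therefore at most $3r^{-3/4}\sum_j2^{3j/4}O_j$, whose $L^p$ norm is at most $cr^{1/4}\Lambda$. ∎
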